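# Complete sets of monotones for knowledge of causal influence at arbitrary cardinalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge of how one variable influences another is described by a probability distribution over functions. Ansanelli et al. developed a resource theory of such distributions, found a complete set of three monotones for binary variables, and left larger cardinalities open. Here, we treat an input with $m\ge2$ values and an output with $n\ge 2$ values. First, we determine the size of a smallest complete set of monotones: it is three for $m=n=2$ and countably infinite in every other case, even if discontinuous monotones are allowed. Next, we ask how many monotones are needed to certify conversions up to an error $\varepsilon$. With $N=n^m$, we construct a set of $O(\varepsilon^{-(N-2)/2})$ monotones that does so for initial resources of any cardinalities, and we prove that this number is optimal up to a constant factor. Finally, we show that even when the initial and final resources have the same cardinalities, the exponent is optimal up to a factor polylogarithmic in $N$, the binary case being the only exception.

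## 1 Introduction

A conditional distribution of $Y$ given $X$ does not determine the mechanism that relates the two variables. In a functional causal model without confounding, $Y$ is a function of $X$, and ignorance of the mechanism is a probability distribution over functions. Distributions with the same conditional can describe very different amounts of causal influence.

Ansanelli et al. [1] introduced the resource theory $\mathbf{RTKnowCaus}$ to compare these distributions. Their main result concerns binary $X$ and $Y$, where three monotones capture the whole conversion order. For larger cardinalities they gave a linear program for individual conversions and an incomplete set of monotones, and they proposed the extension of their characterization as the next step.

In this work, we carry out that extension for all finite cardinalities. Infinite complete sets of monotones exist in resource theories for general reasons [2–4], so the substantive question is how small a complete set can be. Let $m=|X|\ge2$, $n=|Y|\ge2$ and $N=n^m$. Our main result, Theorem 3, has three parts.

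1. A finite complete set exists only for $m=n=2$. No regularity is assumed of the monotones.
2. To certify, up to error $\varepsilon$, conversions from arbitrary resources into resources from $X$ to $Y$, the necessary and sufficient number of monotones is $\Theta(\varepsilon^{-(N-2)/2})$.
3. If the initial resource also goes from $X$ to $Y$, and $(m,n)\neq(2,2)$, the exponent is still at least $N/\mathrm{polylog}\,N$.

The monotones are constructed in Sec. 3 and the lower bounds are proved in Sec. 4, with two lemmas deferred to the appendices. Earlier work on the size of complete sets is discussed in Sec. 5.

### 1.1 Motivation: a channel with three inputs

Suppose that Alice feeds one of three symbols into a channel and Bob receives a bit. There are six nonconstant functions: the indicator $f_x$ of each input $x$, and its negation $\bar f_x$. A distribution $P$ over functions thus defines a triangle in the plane, with vertices $(P(f_x),P(\bar f_x))$. If Alice relabels her inputs at random, she obtains another triangle, which lies inside the first and has the same centroid.

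In the binary case, the faces of the set of reachable resources fall into three nested families, and each family is described by one number. The sides of a triangle, by contrast, can be tilted. Given many points on a short circular arc, a side can be placed so as to cut off any one of them and keep the rest. Each of these failures of conversion then needs a monotone of its own. To turn this picture into a proof, we must prevent the other free operations from helping. To obtain the exponents, we must count the independent directions in which a face can be tilted.

## 2 Preliminaries

### 2.1 Resources and free operations

We use the definitions of Ref. [1]. Fix $X=\{1,\dots,m\}$ and $Y=\{1,\dots,n\}$ with $m,n\ge2$. (If either variable has one value, every resource is free.) Let $\mathcal F$ be the set of the $N=n^m$ functions from $X$ to $Y$. A *resource of type $(m,n)$* is a probability distribution on $\mathcal F$. These resources form a simplex $\Delta$ in $V=\mathbb R^{\mathcal F}$, whose vertices are the point distributions $[f]$.

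A *deterministic operation* $s$ consists of a pre-processing $g$ and a post-processing $h$, and acts linearly by $s[f]=[h\circ f\circ g]$. It may change the type. The *free operations* are the convex combinations of deterministic ones, and $P\to Q$ means that some free operation maps $P$ to $Q$. For a resource $P$ of any finite type, let

$$K(P)=\{R\in\Delta: P\to R\}.$$

This is the convex hull of the finitely many points $sP\in\Delta$.

The deterministic operations on $\Delta$ for which $g$ and $h$ are both permutations form the group $G=S_m\times S_n$. It acts by $f\mapsto\pi\circ f\circ\sigma^{-1}$, and hence orthogonally on $V$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean inner product, norm and distance on $V$.

### 2.2 Monotones and completeness

Let $\mathcal S\supseteq\Delta$ be a set of resources. A *monotone* on $\mathcal S$ is any function $M:\mathcal S\to\mathbb R$ such that $P\to Q$ implies $M(P)\ge M(Q)$. A set of monotones is *$\varepsilon$-complete* if, for all $P\in\mathcal S$ and $Q\in\Delta$,

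$$M(P)\ge M(Q)\ \text{ for every $M$ in the set}\quad\Longrightarrow\quad \min_{R\in K(P)}\tfrac12\|R-Q\|_1\le\varepsilon .$$

For $\varepsilon=0$ and $\mathcal S=\Delta$ this is the usual notion of a complete set. We denote the least cardinality of an $\varepsilon$-complete set by

- $\nu_{m,n}(\varepsilon)$ when $\mathcal S=\Delta$;
- $\nu^*_{m,n}(\varepsilon)$ when $\mathcal S$ consists of the resources of all finite types.

Clearly $\nu_{m,n}\le\nu^*_{m,n}$. The symbols $O,\Omega,\Theta$ refer to $\varepsilon\to0$, with constants that may depend on $m$ and $n$.

All our lower bounds use the following lemma. Its first part is the standard example of Dushnik and Miller [5].

**Lemma 1.**

*(i) Let $P_1,\dots,P_L\in\mathcal S$ and $Q_1,\dots,Q_L\in\Delta$. Suppose that $P_i\to Q_j$ for $i\ne j$, and that $\operatorname{dist}(Q_i,K(P_i))>2\varepsilon$ for all $i$. Then every $\varepsilon$-complete set has at least $L$ members.*

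*(ii) Let $\mathcal C$ be a nonempty open subset of the unit sphere of $\mathbb R^r$, with $r\ge2$, and let $c>0$. Suppose that for every small $\delta>0$ there are resources $P(\xi)\in\mathcal S$ and $Q(\xi)\in\Delta$, indexed by $\xi\in\mathcal C$, with*

$$P(\xi)\to Q(\xi')\ \text{ whenever }\|\xi-\xi'\|\ge\delta,\qquad \operatorname{dist}\big(Q(\xi),K(P(\xi))\big)\ge c\delta^2 .$$

*Then every $\varepsilon$-complete set has $\Omega(\varepsilon^{-(r-1)/2})$ members.*

*Proof.* (i) Since $\|\cdot\|_1\ge\|\cdot\|$, for each $i$ some member $M$ satisfies $M(Q_i)>M(P_i)$. If one member served two indices $i\neq j$, then

$$M(Q_i)>M(P_i)\ge M(Q_j)>M(P_j)\ge M(Q_i),$$

which is impossible.

(ii) Take $\delta=\sqrt{3\varepsilon/c}$ and apply (i) to a $\delta$-separated subset of $\mathcal C$ with $\Omega(\delta^{-(r-1)})$ points. ∎

## 3 Complete sets of monotones for arbitrary cardinalities

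### 3.1 Construction of the monotones

Let $E$ be the affine hull of $\Delta$. For $z\in E$ and a resource $P$ of any type, define

$$M_z(P)=-\min_{R\in K(P)}\|z-R\|^2 .$$

This measures how close to the reference point $z$ one can get by processing $P$, and is an instance of the yield construction [6]. It is a monotone, because $P\to P'$ implies $K(P')\subseteq K(P)$. It is continuous on each type, and its value is given by a convex quadratic program.

The reference points are best placed outside the simplex. Choose orthonormal coordinates on $E$ with the origin at the uniform distribution, so that $\Delta$ lies in the unit ball. For an integer $\ell\ge1$, let $\mathcal Z_\ell$ be the set of points on the boundary of the cube $[-2,2]^{N-1}$ whose coordinates all lie in $\{-2+4j/\ell: j=0,\dots,\ell\}$.

**Proposition 2.** *The set $\{M_z:z\in\mathcal Z_\ell\}$ has at most $2(N-1)(\ell+1)^{N-2}$ members and is $(N^{3/2}/\ell^2)$-complete for initial resources of all finite types. In particular, for $P$ of any finite type and $Q\in\Delta$,*

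$$P\to Q\iff M_z(P)\ge M_z(Q)\ \text{ for all } z\in\textstyle\bigcup_\ell\mathcal Z_\ell .$$

*Proof.* The cube has $2(N-1)$ facets, each containing $(\ell+1)^{N-2}$ grid points.

Assume $M_z(P)\ge M_z(Q)$ for all $z\in\mathcal Z_\ell$. Let $R$ be the point of $K(P)$ nearest to $Q$, and suppose that $t=\|Q-R\|>0$. Extend the ray from $R$ through $Q$ until it meets the boundary of the cube, at a point $z$. Then $a=\|z-Q\|\ge1$. Since $K(P)$ is convex, $R$ is also its nearest point to $z$, so $-M_z(P)=(a+t)^2$.

Round each coordinate of $z$ at random to an adjacent grid value, preserving its mean. This gives a random $z'\in\mathcal Z_\ell$ with $\mathbb Ez'=z$ and $\mathbb E\|z'-z\|^2\le4N/\ell^2$. The squared distance to a convex set is a convex function, and $Q\in K(Q)$. Hence

$$(a+t)^2\le-\mathbb E\,M_{z'}(P)\le-\mathbb E\,M_{z'}(Q)\le\mathbb E\|z'-Q\|^2\le a^2+4N/\ell^2 .$$

It follows that $t\le2N/\ell^2$, and so $\frac12\|R-Q\|_1\le\frac12\sqrt N\,t\le N^{3/2}/\ell^2$. The last statement follows by letting $\ell\to\infty$. ∎

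Taking the union over all $(m,n)$ gives one countable set that is complete for the whole of $\mathbf{RTKnowCaus}$.

### 3.2 The size of the smallest complete sets

We can now state the main result.

**Theorem 3.** *Let $m,n\ge2$ and $N=n^m$.*

*(a) The least cardinality of a complete set of monotones on resources of type $(m,n)$ is*

$$\nu_{m,n}(0)=\begin{cases}3&\text{if } m=n=2,\\ \aleph_0&\text{otherwise.}\end{cases}$$

*(b) For every type, including $(2,2)$,*

$$\nu^*_{m,n}(\varepsilon)=\Theta\big(\varepsilon^{-(N-2)/2}\big).$$

*The lower bound already holds for initial resources of type $(Nm,n)$.*

*(c) There is an absolute constant $c_0>0$ such that, for all $(m,n)\ne(2,2)$,*

$$\Omega(\varepsilon^{-\kappa})\le\nu_{m,n}(\varepsilon)\le O\big(\varepsilon^{-(N-2)/2}\big),\qquad \kappa=\max\Big\{\frac12,\ \frac{c_0N}{(\ln N)^9}\Big\}.$$

Proposition 2 gives $\nu_{m,n}(0)\le\aleph_0$. With $\ell=\lceil N^{3/4}\varepsilon^{-1/2}\rceil$, it also gives the upper bounds in (b) and (c). We treat the binary case of (a) next, and the remaining lower bounds in Sec. 4.

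### 3.3 Example: bit-to-bit resources

The three monotones in this case are those of Ref. [1]. The argument given there shows that their values fix the equivalence class of a resource. We check directly that they also fix the order, and then that no two monotones of any kind do so.

Write $\mathtt I,\mathtt F,\mathtt R_0,\mathtt R_1$ for the identity, the flip and the two constant functions. Describe $P$ by

$$\beta=P(\mathtt I)+P(\mathtt F),\qquad a=P(\mathtt F)-P(\mathtt I),\qquad c=P(\mathtt R_1)-P(\mathtt R_0).$$

The monotones of Ref. [1] are $\beta$, $|a|/\beta$ and $\beta/(1-|c|)$. We set all three to zero on the free resources, which have $\beta=0$ and can be reached from every resource.

The polytope $K(P)$ is the convex hull of $(\beta,\pm a,\pm c)$ and $(0,0,\pm1)$ [1, Table 1]. A resource $(\beta',a',c')$ with $\beta'>0$ therefore lies in $K(P)$ exactly when $\beta'\le\beta$ and, with $t=\beta'/\beta$,

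$$|a'|\le t|a|,\qquad |c'|\le t|c|+1-t .$$

These conditions rearrange to the three monotone inequalities, so $\nu_{2,2}(0)\le3$.

The triple of monotones takes every value $(v_1,v_2,v_3)$ with $0<v_1\le v_3\le1$ and $0\le v_2\le1$. Start from an interior triple. Let $Q_i$ be obtained by raising its $i$th entry by a small amount, and $P_i$ by raising the other two entries by the same amount. Then $P_i\to Q_j$ if and only if $i\ne j$, and Lemma 1(i) gives $\nu_{2,2}(0)\ge3$.

## 4 Lower bounds on the number of monotones

### 4.1 Initial resources of arbitrary type

Suppose that Alice can choose which of $N$ independent channels to use. We show that, near a suitable point, she and Bob can reach a prescribed half-space and nothing beyond it.

*Proof of the lower bound in Theorem 3(b).* For $R_1,\dots,R_N\in\Delta$, draw $f_i\sim R_i$ independently. Let $J(R_1,\dots,R_N)$ be the distribution of the function $(i,x)\mapsto f_i(x)$, a resource of type $(Nm,n)$.

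Call a deterministic operation from this type to type $(m,n)$ *pure* if $h$ is a permutation and $g(x)=(i,\sigma(x))$ for a fixed $i$ and a permutation $\sigma$. A pure operation returns the image of $R_i$ under an element of $G$.

**Step 1: impure operations lose image size.** Let $T\subset\mathcal F$ be the set of functions with image size $\min(m,n)$. Let $w_0$ be its indicator vector, and $u_0$ the uniform distribution on it. We claim that every impure $s$ satisfies

$$\langle w_0,sJ(u_0,\dots,u_0)\rangle<1=\langle w_0,u_0\rangle. \tag{1}$$

Suppose first that $m\le n$, so that $T$ consists of the injections. If $g$ is not injective, the resulting function never is. If the image of $g$ contains $(i,x)$ and $(j,x')$ with $i\ne j$, then $f_i(x)=f_j(x')$ with probability $1/n$. In the remaining case $g(x)=(i,\sigma(x))$ for a permutation $\sigma$, and $h$ identifies two outputs. Both lie in the image of $f_i$ with positive probability.

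Suppose next that $m>n$, so that $T$ consists of the surjections. If $h$ is not a permutation, the resulting function is never surjective. Otherwise, impurity means that for each $i$ some point $(i,x_i)$ is outside the image of $g$. With positive probability, every $f_i$ takes the value $1$ only at $x_i$, and the resulting function then misses $h(1)$. This proves (1).

**Step 2: breaking the symmetry.** Fix $v\in\Delta$ with positive and pairwise distinct entries. For a small $\eta>0$, put

$$Q_0=(1-\eta)u_0+\eta v,\qquad w_1=w_0+\eta v .$$

Then $Q_0$ has full support and $w_1$ is not constant. By (1) and continuity, $\langle w_1,sJ(Q_0,\dots,Q_0)\rangle<\langle w_1,Q_0\rangle$ for all impure $s$. Moreover, $u_0$ and $w_0$ are $G$-invariant, so every $s\in G$ that moves some function satisfies

$$\langle w_1,sQ_0-Q_0\rangle=\eta^2\langle v,sv-v\rangle<0 .$$

The operations not covered by these finitely many strict inequalities return one of the $R_i$ unchanged. Hence, for all $w$ near $w_1$ and all $R_i$ near $Q_0$,

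$$\max_{R\in K(J(R_1,\dots,R_N))}\langle w,R\rangle=\max_i\,\langle w,R_i\rangle. \tag{2}$$

Let $V_0\cong\mathbb R^{N-1}$ be the space of vectors whose entries sum to zero, and let $\xi_0$ be the normalized projection of $w_1$ onto $V_0$. Equation (2) is unaffected by adding a constant to $w$ or multiplying it by a positive number. It therefore holds for every unit vector $w=\xi\in V_0$ near $\xi_0$.

**Step 3: tilting a simplex.** Choose a small $(N-1)$-dimensional simplex $\Sigma\subset E$ that has $Q_0$ in the relative interior of a facet with outer normal $\xi_0$. Put $o=Q_0-\xi_0$ and $Q(\xi)=o+\xi$. Rotate $\Sigma$ about $o$ by the plane rotation taking $\xi_0$ to $\xi$, and then translate it by $-\delta^2\xi/2$. Call the result $\Sigma(\xi)$, and let $P(\xi)$ be $J$ applied to its $N$ vertices.

For $\xi$ in a small fixed cap $\mathcal C$ around $\xi_0$ and all small $\delta$, these vertices and $Q(\xi)$ lie in $\Delta$, and (2) applies. The simplex $\Sigma(\xi)$ lies in the half-space

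$$\langle\xi,x-o\rangle\le1-\delta^2/2, \tag{3}$$

and coincides with it on a fixed ball of $E$ around $Q_0$. Shrinking $\mathcal C$, we may assume that this ball contains every $Q(\xi')$ with $\xi'\in\mathcal C$.

We have $\langle\xi,Q(\xi')-o\rangle=1-\|\xi-\xi'\|^2/2$. Thus $Q(\xi')\in\Sigma(\xi)\subseteq K(P(\xi))$ whenever $\|\xi-\xi'\|\ge\delta$. On the other hand, (2) shows that all of $K(P(\xi))$ satisfies (3), so its distance from $Q(\xi)$ is at least $\delta^2/2$. Lemma 1(ii) applies with $r=N-1$. ∎

### 4.2 Restricting the free operations to a subgroup

Within a single type there is no room to store independent channels. Instead, we work near a resource at which only a chosen group of relabelings is useful.

Call a subgroup $H\le G$ *closed* if it contains every element of $G$ that maps each $H$-orbit in $\mathcal F$ to itself.

Our main examples are the *block subgroups* $H=H_X\times H_Y$. Here $H_X$ consists of all permutations that preserve each block of a given partition of $X$, and likewise for $H_Y$. A block subgroup is closed if $m\ge3$ or $H_X=S_m$. To see this, let $(\sigma,\pi)$ preserve all $H$-orbits. The constant functions force $\pi\in H_Y$. If $m\ge3$, take a function with one value at $x$ and a second value everywhere else. Its image under $(\sigma,\pi)$ has exceptional input $\sigma(x)$, which must therefore lie in the block of $x$.

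**Lemma 4.** *Let $H$ be closed, and let $W\subset V$ be an $H$-invariant subspace with no nonzero $H$-fixed vector. There are $u\in\Delta$ and $C>0$ such that, for all sufficiently small $p,q\in W$, the vectors $u+p$ and $u+q$ are resources of full support, and:*

1. *if $q\in\operatorname{conv}(Hp)$, then $u+p\to u+q$;*
2. *$\operatorname{dist}(q,\operatorname{conv}(Hp))\le C\operatorname{dist}(u+q,K(u+p))$.*

*Proof.* Let $u$ be a positive distribution that is constant on each $H$-orbit and takes different values on different orbits. Since $H$ is closed, it is exactly the stabilizer of $u$ in $G$. Every $H$-invariant linear functional vanishes on $W$, including the sum of the entries. Hence $u+p$ and $u+q$ are resources of full support, and the first claim is immediate.

For the second claim, consider the $H$-invariant functional

$$\psi(x)=\sum_{f\in\mathcal F} x(f)\,\big(u(f)+A\,|\mathrm{Im}f|\big),\qquad A>0 .$$

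If $s\in G\setminus H$, then $\psi(su)-\psi(u)=\langle u,su-u\rangle<0$.

A deterministic operation $s\notin G$ on $\Delta$ increases no image size, and it makes some nonconstant function constant. Indeed, if $h$ identifies two outputs, take a function whose image consists of these two. If $g$ misses an input, take a nonconstant function that is constant away from that input. Since $u$ has full support, we can fix $A$ so large that $\psi(su)<\psi(u)$ for these $s$ too.

There is thus a $\gamma>0$ such that, for small $p$ and all deterministic $s\notin H$, we have $\psi(s(u+p))\le\psi(u)-\gamma$. For $s\in H$ we have $\psi(s(u+p))=\psi(u)=\psi(u+q)$.

Let $R=\sum_s\mu_s\,s(u+p)$ be the point of $K(u+p)$ nearest to $u+q$, and let $t$ be their distance. Then

$$\gamma\sum_{s\notin H}\mu_s\le\psi(u+q)-\psi(R)\le\|\psi\|\,t .$$

Moving this weight to the identity operation changes $R$ by at most $2\|\psi\|t/\gamma$, and produces a point of $u+\operatorname{conv}(Hp)$. We may take $C=1+2\|\psi\|/\gamma$. ∎

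### 4.3 From facets to monotones

We use standard facts about representations of finite groups [7]. All the groups below are isomorphic to direct products of symmetric groups, so their complex irreducible representations can be realized by real orthogonal matrices. Write $\rho_\lambda$ for such a representation and $d_\lambda$ for its dimension.

Call $(H,\Lambda)$ *admissible* if $H$ is a closed subgroup of this kind and $\Lambda$ is a nonempty set of inequivalent nontrivial irreducible representations of $H$, each $\lambda\in\Lambda$ occurring in $V$ at least $d_\lambda$ times. For such a pair, define

$$B=\bigoplus_{\lambda\in\Lambda}\mathbb R^{d_\lambda\times d_\lambda},\qquad \langle a,x\rangle_B=\sum_\lambda d_\lambda\operatorname{tr}(a_\lambda^{\mathsf T}x_\lambda),\qquad \rho=\bigoplus_{\lambda\in\Lambda}\rho_\lambda .$$

The group $H$ acts on the algebra $B$ by left multiplication, and this representation contains each $\lambda$ exactly $d_\lambda$ times. Hence there is an injective $H$-equivariant linear map $\iota:B\to V$, and its image has no nonzero fixed vector.

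The matrices $\rho(s)$, $s\in H$, span $B$ and average to zero. The *representation polytope* $\Pi=\operatorname{conv}\rho(H)$ therefore has $0$ in its interior. Each of its facets is given by an inequality $\langle a,x\rangle_B\le1$, and we define the *rank* of that facet as

$$r(a)=\sum_{\lambda\in\Lambda}d_\lambda\operatorname{rank}a_\lambda .$$

**Proposition 5.** *If some admissible pair has a facet of rank $r\ge2$, then $\nu_{m,n}(\varepsilon)=\Omega(\varepsilon^{-(r-1)/2})$.*

*Proof.* Let $a$ define the facet. The bilinear form $\omega(x,y)=\langle a,xy\rangle_B$ has the same rank as the linear map $x\mapsto a^{\mathsf T}x$, namely $r$.

Let $x_1$ lie in the relative interior of the facet, and let $y_1$ be the identity of $B$, so that $\omega(x_1,y_1)=1$. The restriction of $\omega$ to $\{x:\omega(x,y_1)=0\}\times\{y:\omega(x_1,y)=0\}$ has rank $r-1$. We can therefore extend $x_1,y_1$ to families $x_1,\dots,x_r$ and $y_1,\dots,y_r$ for which the matrix $(\omega(x_i,y_j))$ is the identity. For a unit vector $\xi\in\mathbb R^r$, put

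$$x(\xi)=\sum_i\xi_ix_i,\qquad y(\xi)=(1+\delta^2/2)\sum_i\xi_iy_i .$$

Let $\xi,\xi'$ range over a small fixed cap around $(1,0,\dots,0)$, and let $\delta$ be small. Then $y(\xi)$ is close to the identity, so it has a uniformly bounded inverse. The product $x(\xi')y(\xi)$ is close to $x_1$, so it satisfies all the other facet inequalities of $\Pi$. For the chosen facet,

$$\langle a,x(\xi')y(\xi)\rangle_B=(1+\delta^2/2)\,(1-\|\xi-\xi'\|^2/2).$$

If $\|\xi-\xi'\|\ge\delta$, this is at most $1$, and so

$$x(\xi')\in\Pi\,y(\xi)^{-1}=\operatorname{conv}\big(H\,y(\xi)^{-1}\big).$$

The functional $\omega(\cdot,y(\xi))$ has uniformly bounded norm, is at most $1$ on this convex hull, and equals $1+\delta^2/2$ at $x(\xi)$. The distance from $x(\xi)$ to the hull is therefore at least a constant times $\delta^2$.

Rescale $\iota$ by a small fixed factor, and set

$$P(\xi)=u+\iota\big(y(\xi)^{-1}\big),\qquad Q(\xi)=u+\iota\big(x(\xi)\big).$$

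By Lemma 4 with $W=\iota(B)$, these resources satisfy the hypotheses of Lemma 1(ii). ∎

*Proof of Theorem 3(a) for $(m,n)\ne(2,2)$.* It suffices to find an admissible pair in which $\Lambda$ is a single two-dimensional representation, since every facet then has rank at least $2$. We use the standard representation of $S_3$, which occurs once in the permutation representation on three objects.

If $m\ge3$, let $H=S_3$ permute the first three inputs. It permutes the three functions that equal $1$ at one of these inputs and $2$ everywhere else. Exchanging the values $1$ and $2$ gives a second, disjoint orbit of the same kind.

If $m=2$ and $n\ge3$, let $H=S_2\times S_3$, where $S_3$ permutes the first three outputs. It permutes the three corresponding constant functions. Writing functions as pairs of values, it also permutes the three vectors $[(y,y')]+[(y',y)]$ with $1\le y<y'\le3$. The factor $S_2$ fixes all six vectors.

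In both cases $H$ is a closed block subgroup, and the required representation occurs at least twice. Proposition 5 gives

$$\nu_{m,n}(\varepsilon)=\Omega(\varepsilon^{-1/2}). \tag{4}$$

A complete set is $\varepsilon$-complete for every $\varepsilon>0$, so it is infinite. ∎

For $m=n=2$ and $H=G$, the nontrivial part of $V$ consists of two sign representations. The polytope $\Pi$ is then a square whose facets all have rank $1$, so Proposition 5 gives no obstruction, in agreement with Sec. 3.3.

### 4.4 Facets of large rank

For large cardinalities we do not know the facets of $\Pi$. The next lemma shows that one of them must have large rank if $\Pi$ is centrally symmetric and has few vertices. Call an admissible pair *symmetric* if $\rho(s)=-1$ for some $s\in H$.

**Lemma 6.** *Every symmetric admissible pair has a facet of rank at least $\dim B/(2\ln|H|)$.*

The proof is given in Appendix A. It remains to make $\dim B$ nearly as large as $N$. This requires a group of intermediate size: a small group has too few representations, while those of a large group may occur too few times in $V$.

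**Lemma 7.** *There is an absolute constant $m_0$ such that symmetric admissible pairs with the following properties exist.*

*(i) If $n\ge2m^3$: $\ \dim B\ge N/32$ and $\ln|H|\le3m^2\ln n$.*

*(ii) If $m\ge m_0$: $\ \dim B\ge N/(64(m+n)^2)$ and $\ln|H|\le(m+n)\ln(m+n)$.*

The proof is given in Appendix B.

*Proof of the lower bound in Theorem 3(c).* If $n\ge2m^3$, Lemmas 6 and 7 give a facet of rank at least $N/(192\,m^2\ln n)$. If $n<2m^3$ and $m\ge m_0$, they give one of rank at least

$$\frac{N}{128(m+n)^3\ln(m+n)}.$$

In this second case, $(m+n)^3\ln(m+n)$ is at most $54\,m^9\ln n$ when $n\ge m$, and at most $(2m)^4$ when $n<m$. Since $\ln N=m\ln n$, in all these cases the rank $r$ is at least an absolute constant times $N/(\ln N)^9$.

If $r\ge2$, Proposition 5 gives the exponent $(r-1)/2\ge r/4$. If $r=1$, Eq. (4) gives the exponent $1/2\ge r/4$. Only finitely many types remain, and Eq. (4) covers them after decreasing $c_0$. ∎

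## 5 Discussion

### 5.1 The relation to other results on complete sets

Complete families for general convex resource theories were constructed by Takagi and Regula [2]. Families based on the distance from a reachable set appear in Datta et al. [3] and in Milz et al. [4], who also pass to a countable subfamily. The exact completeness statement in Proposition 2 is of this known kind. The additions here are the rate and its optimality among all monotones.

The closest impossibility results restrict the monotones. Gour [8] treats faithful, strongly monotonic entanglement measures. Datta et al. [3] exclude finite complete sets of continuous faithful monotones in nontrivial quantum theories with a free pure state, and they note that discontinuous monotones can evade their theorem. Hack, Braun and Gottwald [9] exclude finite complete sets of strict monotones for majorization on three or more outcomes. Allowing discontinuities is essential here, because the monotone $\beta/(1-|c|)$ of Ref. [1] is itself discontinuous at the constant functions.

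For Bell scenarios, Wolfe et al. [10] obtained a finite lower bound on the number of continuous monotones from sets of resources whose equivalences are all relabelings. Lemma 4 uses relabelings in a similar spirit, but controls the order itself.

### 5.2 Connection with convex geometry and group majorization

Projecting from a grid of spacing about $\sqrt\varepsilon$ on an enclosing surface, as in Proposition 2, is the idea behind the polytope approximations of Dudley [11] and of Bronshtein and Ivanov [12]. The observation that a containment order of simple geometric figures may admit no description by finitely many numbers is also old; see Ref. [13].

The order in Lemma 4 is group majorization. For finite reflection groups it is described by finitely many inequalities [14], which fits the fact that bit-to-bit relabelings form a reflection group. Representation polytopes are studied in Ref. [15], and the link between stabilizers of partitions and faces of permutation polytopes in Ref. [16]. The proof of Lemma 6 plays the number of vertices of a symmetric polytope against its facets by means of a random direction, in the spirit of Figiel, Lindenstrauss and Milman [17].

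### 5.3 The relation to the linear program

Theorem 3 is consistent with the finite linear program of Ref. [1]. For each $P$, finitely many inequalities describe $K(P)$, but their directions vary with $P$. A complete set of monotones has to evaluate $P$ and $Q$ separately and then compare the values one by one.

That linear program has exponentially many variables, and the conversion problem is in fact NP-hard. Given a simple graph on $Y$ with at least one edge, let $P$ be the resource of type $(2,n)$ for which $(f(1),f(2))$ is a uniformly random ordered pair of adjacent vertices. The largest $\beta$ among bit-to-bit resources reachable from $P$ is the largest fraction of edges in a cut. By Sec. 3.3, $P$ can be converted to $(\beta,a,c)=(t,0,0)$ exactly when this fraction is at least $t$. Deciding this is NP-hard [18].

## 6 Conclusions

We determined the size of the smallest complete set of monotones for knowledge of causal influence at every pair of finite cardinalities. The characterization by three monotones in Ref. [1] is the only nontrivial finite one. At any positive accuracy, finitely many monotones suffice, and our construction uses the optimal number, up to a constant depending on the cardinalities, when the initial resource is unrestricted.

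For conversions within one type, we have determined the exponent only up to a polylogarithmic factor, and we have not optimized that factor or the constant $c_0$. Whether the exponent equals $(N-2)/2$ remains open. Infinite cardinalities and causal structures with confounding are not treated here.

## Appendix A. Proof of Lemma 6

Let $D=\dim B=\sum_\lambda d_\lambda^2$, and let $r$ be the largest rank of a facet. We show that $\Pi$ contains every orthogonal element of $B$ scaled by $1/\sqrt r$, and then test this inclusion on a random element.

**Facet normals are short.** Let $a$ define a facet. Since $\Pi=-\Pi$, we have $|\langle a,\rho(s)\rangle_B|\le1$ for all $s\in H$. By Schur orthogonality, the functions $s\mapsto\sqrt{d_\lambda}\,\rho_\lambda(s)_{ij}$ are orthonormal for the uniform measure on $H$. Therefore

$$\langle a,a\rangle_B=\frac1{|H|}\sum_{s\in H}\langle a,\rho(s)\rangle_B^2\le1 .$$

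**The inclusion.** Let $U\in B$ have orthogonal blocks $U_\lambda$. The quantity $\operatorname{tr}(a_\lambda^{\mathsf T}U_\lambda)$ is at most the sum of the singular values of $a_\lambda$. Two applications of the Cauchy–Schwarz inequality give

$$\langle a,U\rangle_B\le\sum_\lambda d_\lambda\sqrt{\operatorname{rank}a_\lambda\cdot\operatorname{tr}(a_\lambda^{\mathsf T}a_\lambda)}\le\sqrt{r(a)\,\langle a,a\rangle_B}\le\sqrt r .$$

This holds for every facet, so $U/\sqrt r\in\Pi$. Since $\langle U,U\rangle_B=D$, we obtain

$$D/\sqrt r\le\max_{s\in H}\langle U,\rho(s)\rangle_B . \tag{5}$$

**A random test.** Let $O$ be a Haar-distributed $d\times d$ orthogonal matrix. The odd moments of $\operatorname{tr}O$ vanish. Its moment of order $2j$ is the dimension of the space of tensors in $(\mathbb R^d)^{\otimes2j}$ that are invariant under the orthogonal group. The first fundamental theorem for that group [19] states that this space is spanned by the $(2j-1)!!$ tensors obtained by pairing the indices with Kronecker deltas. The even moments are thus at most those of a standard Gaussian, and $\mathbb E\exp(t\operatorname{tr}O)\le\exp(t^2/2)$.

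Take the $U_\lambda$ independent and Haar-distributed. For each $s$, the matrices $U_\lambda^{\mathsf T}\rho_\lambda(s)$ are again independent and Haar-distributed, so

$$\mathbb E\exp\big(t\langle U,\rho(s)\rangle_B\big)\le\exp(t^2D/2).$$

Exponentiating (5), bounding the maximum by a sum and taking expectations gives

$$tD/\sqrt r\le\ln|H|+t^2D/2\qquad\text{for all }t>0 .$$

The choice $t=1/\sqrt r$ yields $r\ge D/(2\ln|H|)$. ∎

## Appendix B. Proof of Lemma 7

We identify $V$ with $(\mathbb R^Y)^{\otimes m}$. The group $S_m$ permutes the tensor factors, and $S_n$ acts on all of them simultaneously.

### B.1 Many outputs

Assume $n\ge2m^3$. Choose a power of two $q$ with $n/(2m^2)<q\le n/m^2$, and put $b=\lfloor n/q\rfloor$. Then

$$q>m,\qquad m^2\le b<2m^2,\qquad n<(b+1)q .$$

Choose $b$ disjoint blocks of size $q$ in $Y$, and identify each with the group $A=\mathbb Z_2^{\log_2q}$. Let $H=S_m\times A^b$, where $A^b$ translates the blocks independently and fixes the other outputs. This group is isomorphic to a product of symmetric groups, and

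$$\ln|H|\le m\ln m+b\ln q\le3m^2\ln n .$$

To see that $H$ is closed, let $(\sigma,\pi)$ preserve all its orbits. The constant functions show that $\pi$ preserves each block and fixes the other outputs. A function whose image is a pair $\{y,y'\}$ inside one block shows that $\pi(y)+\pi(y')=y+y'$. Hence $\pi$ is a translation on each block.

Now choose $m$ distinct blocks and a nontrivial character of $A$ on each of them. Regard each character as a vector in $\mathbb R^Y$ supported on its block. The $m!$ tensor products of these vectors, taken in all orders, have disjoint supports and span a regular representation of $S_m$. The group $A^b$ acts on this span by a single nontrivial character $\chi$, and different choices give different $\chi$. Thus, for each such $\chi$ and each irreducible representation $\mu$ of $S_m$, the representation $\mu\otimes\chi$ occurs in $V$ at least $d_\mu$ times.

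Each $\chi$ equals $-1$ on half of $A^b$. Some element $t\in A^b$ therefore has $\chi(t)=-1$ for at least half of these characters. Let $\Lambda$ consist of all the $\mu\otimes\chi$ with $\chi(t)=-1$. The pair $(H,\Lambda)$ is admissible and symmetric, and

$$\dim B\ge\frac{m!}2\binom bm(q-1)^m\ge\frac12\big((b+1-m)(q-1)\big)^m\ge\frac12\Big(1-\frac1m\Big)^{2m}n^m\ge\frac N{32}.$$

This proves part (i).

### B.2 Counting pairs of functions

For part (ii) we need a bound on the number $T(m,n)$ of $G$-orbits on $\mathcal F\times\mathcal F$. We claim that there is an absolute constant $m_0\ge3$ with

$$T(m,n)\le2n^m\qquad\text{for all } m\ge m_0,\ n\ge2. \tag{6}$$

A pair $(f,f')$ defines a directed multigraph on $Y$, with loops allowed, whose $m$ arcs are $(f(x),f'(x))$. The orbits correspond to the isomorphism classes of these multigraphs. In particular, $T(m,n)\le\binom{m+n^2-1}{m}$.

For $n\le4$, this is at most $(m+1)^{15}$, which is at most $2^m$ for large $m$. For $5\le n\le m/6$, it is at most

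$$(e+en^2/m)^m\le(e+en/6)^m\le n^m .$$

Now let $n>m/6$, and let $v\le2m$ be the number of vertices incident with an arc. By the cases just treated, the classes with $v\le m/6$ number at most $T(m,\lfloor m/6\rfloor)\le(m/6)^m$.

If $v>m/6$, discard the vertices that meet no arc. Select a spanning tree in each weakly connected component with at least two vertices, and one loop in each remaining component. This selects at least $v/2>m/12$ arcs. There are at most $4^v$ unlabeled forests on $v$ vertices, so up to isomorphism there are at most $8^v$ selections, orientations included. The remaining $j<11m/12$ arcs can be added in at most

$$\binom{v^2+j-1}{j}\le\frac{(5m^2)^j}{j!}\le e^m(5m)^j$$

ways. These classes therefore number at most $2m\,(64e)^m(5m)^{11m/12}$, which is at most $(m/6)^m$ for large $m$. Adding the two counts proves (6).

### B.3 Many inputs

Assume $m\ge m_0$. Let $\tau$ exchange the last two inputs, and let $V^-$ be its eigenspace with eigenvalue $-1$. Then $\dim V^-=n^{m-2}\binom n2\ge N/4$.

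Consider a chain of block subgroups

$$\langle\tau\rangle=H_0\subset H_1\subset\dots\subset H_L=\langle\tau\rangle\times S_{m-2}\times S_n ,$$

where each step enlarges the set of freely permuted inputs among the first $m-2$, or the set of freely permuted outputs, by one element. Both $L$ and each index $[H_{i+1}:H_i]$ are at most $m+n$. Every $H_i$ is closed, preserves $V^-$, and has $\ln|H_i|\le(m+n)\ln(m+n)$.

For an irreducible representation $\lambda$ of $H_i$, let $k_\lambda$ be its multiplicity in $V^-$. Define

$$\Lambda_i=\{\lambda:k_\lambda\ge d_\lambda\},\qquad D_i=\sum_{\lambda\in\Lambda_i}d_\lambda^2,\qquad\theta_i=\sum_{\lambda\notin\Lambda_i}d_\lambda k_\lambda .$$

Since $\tau$ acts as $-1$ on $V^-$, the pair $(H_i,\Lambda_i)$ is admissible and symmetric whenever $D_i>0$, and it has $\dim B=D_i$. It suffices to bound $D=\max_iD_i$ from below.

Let $c_{\lambda\mu}$ be the multiplicity of an irreducible representation $\mu$ of $H_i$ in the restriction of an irreducible representation $\lambda$ of $H_{i+1}$. Restriction and Frobenius reciprocity give

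$$d_\lambda=\sum_\mu c_{\lambda\mu}d_\mu,\qquad k_\mu=\sum_\lambda c_{\lambda\mu}k_\lambda,\qquad\sum_\lambda c_{\lambda\mu}d_\lambda=[H_{i+1}:H_i]\,d_\mu .$$

By the first identity,

$$\theta_{i+1}=\sum_\mu d_\mu\sum_{\lambda\notin\Lambda_{i+1}}c_{\lambda\mu}k_\lambda .$$

For $\mu\notin\Lambda_i$, the second identity bounds the inner sum by $k_\mu$. For $\mu\in\Lambda_i$, we use $k_\lambda<d_\lambda$ and the third identity to bound it by $(m+n)d_\mu$. Thus $\theta_{i+1}\le\theta_i+(m+n)D_i$. Since $\theta_0=0$, it follows that $\theta_L\le(m+n)^2D$.

For the last group, $\sum_\lambda k_\lambda^2$ is at most the dimension of the commutant of $H_L$ on $V$, which is the number of $H_L$-orbits on $\mathcal F\times\mathcal F$. The index of $H_L$ in $G$ is $\binom m2$, so (6) bounds this number by $m^2N$. The Cauchy–Schwarz inequality now gives

$$\frac N4\le\dim V^-=\theta_L+\sum_{\lambda\in\Lambda_L}d_\lambda k_\lambda\le(m+n)^2D+m\sqrt{DN}.$$

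If $D<N/(64(m+n)^2)$, the right-hand side would be less than $N/64+N/8<N/4$, a contradiction. This proves part (ii). ∎
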